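# Randomized Inverter Probing Learns Time-Averaged Loads Without Load Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inverter probing infers non-metered loads from the voltage response of a feeder. Existing guarantees require the loads to stay frozen during probing. This work removes that requirement for the task of learning time-averaged loads. The setting is the exact AC model with known impedances, constant-power loads, small probes, and noisy voltage magnitudes read only at the probing buses. Loads and substation voltage may change arbitrarily between slots, provided they stay in a prescribed operating region and do not depend on the current probe. The main finding is that, for suitable inverter placements, the loads are *linear* functionals of the voltage response. Correlating the readings with random probes therefore recovers the average load of every bus. On a radial feeder, for all impedances and any loading limit strictly inside the standard solvability bound, the task is solvable if and only if every leaf is probed. The minimax error after $T$ slots of amplitude $\delta$ is then $T^{-\Theta(1/\log(1/\delta))}$, with feeder-dependent constants, whereas deterministic probing cannot drive the worst-case error to zero. Meshed feeders without unprobed dead ends are covered for almost all impedances under light loading.

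## I. Introduction

Most loads on a distribution feeder are not metered in real time. Bhela, Kekatos, and Veeramachaneni proposed to find them by perturbing inverter injections and recording voltages, a task they called probing-to-learn (P2L) [1], [2], [3]. Each probing slot gives too few equations on its own. The slots are tied together by assuming that the unknown loads do not change. The resulting identifiability conditions are local, rest on the sparsity pattern of a Jacobian, and require every non-metered bus to have a metered neighbor.

Stationarity limits how far this approach can go. More loads and noisier sensors call for longer probing, and longer probing gives the loads time to move. This conflict is noted in [2], where small load changes are treated as noise in the coupling equations. If loads change freely, each slot adds more unknowns than equations. Averaging does not appear to help either. The information gained by probing lies in the nonlinear terms of the power flow equations, and there the average response differs from the response to the average load.

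Fluctuating loads have been handled under linearized models. They act as noise in the topology probing scheme of [4], and their statistics are estimated in [5] under assumptions on correlations and on the locations of hidden buses. In a linearized model, however, probes and loads superpose, so probing reveals nothing new about loads. What averaged data say about random coefficients has also been studied for partial differential equations [6]. We are not aware of an earlier consistency guarantee for P2L with freely varying loads.

This work makes three contributions. Section III gives a linear inversion formula for the AC response, valid whenever the probing buses see all buses through distinct transfer impedances and the loading is below a threshold. Section IV uses it to learn the average of an arbitrary load sequence from one random probe per slot. Sections V and VI show that on radial feeders the placement condition is necessary, randomization is necessary, and the error exponent has the optimal order.

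Several tools are borrowed. Voltages and their conjugates are treated as independent variables, as in holomorphic embedding [7], within the fixed-point form of [8], [9]. Passing to a complex limit where a nonlinear inverse problem becomes linear is in the spirit of [10]. Correlating outputs with polynomials of a random input goes back to [11], and randomizing against arbitrary disturbances appears in [12]. Our statistical analysis follows the pattern of sample-mean estimators and two-prior lower bounds in [13]. The new ingredients are the homogeneity and reciprocity argument of Section III and the hard load family of Section VI.

Regarding *notation*, $(\cdot)^*$ is entrywise conjugation, while $\odot$ and $/$ act entrywise on vectors. The canonical vectors are $\mathbf e_n$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Vectors indexed by a subset of buses are padded with zeros when needed.

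## II. Grid Probing with Time-Varying Loads

A feeder is a connected graph on the buses $\{0\}\cup\mathcal N$, where $\mathcal N=\{1,\dots,N\}$ and $0$ is the substation. Each line has a nonzero impedance with nonnegative resistance and reactance, and there are no shunts. Let $\mathbf Y$ be the admittance matrix without the substation row and column. The real part of $e^{j\pi/4}\mathbf Y$ is positive definite, so the symmetric matrix $\mathbf Z:=\mathbf Y^{-1}$ exists.

An *operating point* $\mathbf x=(u_0,\mathbf s)$ consists of the squared substation voltage $u_0>0$ and the constant-power injections $\mathbf s\in\mathbb C^N$, which we call loads. The voltage phasors satisfy

$$\mathbf V=\sqrt{u_0}\,\mathbf 1+\mathbf Z(\mathbf s/\mathbf V)^*. \tag{1}$$

Define the loading index

$$\xi(\mathbf x):=\frac1{u_0}\max_n\sum_k|Z_{nk}||s_k|.$$

The standard solvability condition $\xi<1/4$ ensures that (1) has exactly one solution with $\|\mathbf V/\sqrt{u_0}-\mathbf 1\|_\infty\le1/2$; see [9] or the proof of Lemma 1. The feeder operates at this solution. Operating points lie in the known compact convex region

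$$\mathcal K:=\{\mathbf x:\ u_{\min}\le u_0\le u_{\max},\ \xi(\mathbf x)\le\xi_{\max}\},$$

where $0<u_{\min}\le1\le u_{\max}$ and $0<\xi_{\max}<1/4$.

Inverters are placed at a set $\mathcal M\subseteq\mathcal N$ of $M$ buses. A *probe* $\mathbf a=\mathbf p+j\mathbf q\in\mathbb C^M$ is added to $\mathbf s$. It belongs to the cube $\mathcal A_\delta$ in which all entries of $\mathbf p$ and $\mathbf q$ lie in $[-\delta,\delta]$. Let $\mathbf u(\mathbf x,\mathbf a)\in\mathbb R^M$ collect the resulting squared voltage magnitudes on $\mathcal M$. In slot $t=1,\dots,T$, the operator reads

$$\mathbf y_t=\mathbf u(\mathbf x_t,\mathbf a_t)+\boldsymbol\epsilon_t. \tag{2}$$

Each slot proceeds as follows.

- *b1)* The point $\mathbf x_t\in\mathcal K$ is chosen by an arbitrary, possibly random, rule. It may depend on all earlier loads, probes, and readings.
- *b2)* Without seeing $\mathbf x_t$, the operator chooses $\mathbf a_t\in\mathcal A_\delta$ from past data and fresh private randomness.
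- *b3)* Given the past, $\mathbf x_t$, and $\mathbf a_t$, the noise has mean zero and mean squared norm at most $\sigma^2$.

No angles, loads, or substation quantities are measured. No continuity over time or independence across buses is assumed.

**Definition 1** (Averaged P2L task). *Given $\mathbf Z$ and $\{\mathbf a_t,\mathbf y_t\}_{t=1}^T$, estimate $\mathbf s_{\rm av}:=\frac1T\sum_t\mathbf s_t$. The minimax error is*

$$R_T(\delta):=\inf\,\sup\ \mathbb E\|\hat{\mathbf s}-\mathbf s_{\rm av}\|,$$

*where the infimum is over probing rules and estimators, and the supremum is over loads and noise obeying b1) and b3). A placement is successful if $R_T(\delta)\to0$ as $T\to\infty$ for all sufficiently small $\delta>0$.*

A successful placement thus provides an energy meter at every bus.

The positive constants $c,C,\delta_0,T_0$ may change from line to line. They depend on the feeder, $\mathcal M$, $\mathcal K$, and $\sigma$, but never on $T$, $\delta$, or the degree parameter $d$ introduced below. We always assume $0<\delta\le\delta_0\le1/2$.

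## III. Identifiability through Linear Inversion

**Definition 2** (Separating placement). *The signature of bus $n\in\mathcal N$ is the row vector $\boldsymbol\zeta_n:=\mathbf Z_{n,\mathcal M}$, and $\boldsymbol\zeta_0:=\mathbf 0$. A placement is separating if these $N+1$ signatures are distinct.*

For example, one inverter at the end of a line feeder is separating, however many buses the feeder has. Let $\xi_0>0$ be the loading threshold of Lemma 1 below. It equals $1/4$ for radial feeders and for feeders with a common R/X ratio, so in those cases it imposes no further restriction.

**Theorem 1.** *Suppose the placement is separating and $\xi_{\max}<\xi_0$. Let $\mathbf a$ be uniform on $\mathcal A_\delta$. There is $\rho\in(0,1)$, independent of $\delta$, with the following property. For each $d\ge1$, there is an $N\times M$ matrix $\boldsymbol\Psi_d(\mathbf a)$ of polynomials of degree at most $2d$ in $(\mathbf p,\mathbf q)$ such that*

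$$\mathbf A_d(\mathbf x):=\mathbb E_{\mathbf a}\big[\boldsymbol\Psi_d(\mathbf a)\,\mathbf u(\mathbf x,\mathbf a)\big]$$

*satisfies*

$$\sup_{\mathbf x\in\mathcal K}\|\mathbf A_d(\mathbf x)-\mathbf s\|\le C\rho^d,\qquad \mathbb E\|\boldsymbol\Psi_d(\mathbf a)\|^2\le(C/\delta)^{2d}. \tag{3}$$

*Moreover, $\mathbf x\mapsto\mathbf A_d(\mathbf x)-\mathbf s$ is $C\rho^d$-Lipschitz on $\mathcal K$.*

The same weights $\boldsymbol\Psi_d$ serve all operating points. Hence the nonlinear map from loads to voltage responses has a linear left inverse, which commutes with averaging over loads.

The proof uses two lemmas, both shown in the appendix. For $\boldsymbol\omega=(\omega_0,\mathbf s,\tilde{\mathbf s})\in\mathbb C^{2N+1}$, consider

$$\mathbf v=\omega_0\mathbf 1+\mathbf Z(\tilde{\mathbf s}/\mathbf w),\qquad \mathbf w=\mathbf 1+\mathbf Z^*(\mathbf s/\mathbf v). \tag{4}$$

At the physical point $\boldsymbol\omega(\mathbf x):=(u_0,\mathbf s,\mathbf s^*)$, these are (1) and its conjugate, with $\mathbf v=\sqrt{u_0}\mathbf V$ and $\mathbf w=\mathbf V^*/\sqrt{u_0}$.

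**Lemma 1.** *Suppose $\boldsymbol\zeta_n\ne\mathbf 0$ for all $n\in\mathcal N$. There exist $\xi_0\in(0,1/4]$, $r\in(0,1/2]$, a vector $\boldsymbol\beta\in\mathbb C^M$ with $\boldsymbol\zeta_n\boldsymbol\beta\neq0$ for all $n\in\mathcal N$, and an open set $\mathcal D\subset\mathbb C^{2N+1}$ closed under multiplication by nonzero scalars, such that:*

*i) For $\boldsymbol\omega\in\mathcal D$, system (4) has exactly one solution with $\|\mathbf w-\mathbf 1\|_\infty\le r$. It is holomorphic in $\boldsymbol\omega$, and $\mathbf U(\boldsymbol\omega):=(\mathbf v\odot\mathbf w)_{\mathcal M}$ is homogeneous of degree one.*

*ii) If $\xi(\mathbf x)<\xi_0$, then $\mathcal D$ contains the segment from $\boldsymbol\omega(\mathbf x)$ to $\mathbf b_0:=(0,\mathbf 0,\boldsymbol\beta)$, and $\mathbf U(\boldsymbol\omega(\mathbf x))=\mathbf u(\mathbf x,\mathbf 0)$.*

*iii) If the feeder is radial or has a common R/X ratio, one may take $\xi_0=1/4$, $r=1/2$, and $\boldsymbol\beta=e^{-j\pi/4}\mathbf 1$.*

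Call a point $\mathbf b$ near $\mathbf b_0$ a *virtual probe* if its first entry is zero and its other two blocks are supported on $\mathcal M$. It can be written as $(0,\mathbf p+j\mathbf q,\mathbf p-j\mathbf q)$ with complex $\mathbf p,\mathbf q$. Set

$$\mathbf g(\lambda):=\mathbf U\big((1-\lambda)\boldsymbol\omega+\lambda\mathbf b\big).$$

Homogeneity describes both ends of this segment. Near $\lambda=0$,

$$\mathbf g(\lambda)=(1-\lambda)\,\mathbf U\Big(\boldsymbol\omega+\frac{\lambda}{1-\lambda}\mathbf b\Big), \tag{5}$$

so $\mathbf g$ is determined linearly by the Taylor series of the response to small probes. At $\lambda=1$, Euler's identity $D\mathbf U(\mathbf b)[\mathbf b]=\mathbf U(\mathbf b)$ gives

$$\mathbf g(1)-\mathbf g'(1)=D\mathbf U(\mathbf b)[\boldsymbol\omega], \tag{6}$$

where $D$ denotes the derivative. The right side is exactly linear in the loads. The next lemma evaluates it.

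**Lemma 2.** *For $(\mathbf i,\tilde{\mathbf i})\in\mathbb C^{2M}$ near $(\boldsymbol\beta,\mathbf 0)$, let $\mathbf v=\mathbf Z\mathbf i$, $\mathbf w=\mathbf 1+\mathbf Z^*\tilde{\mathbf i}$, and $\mathbf b=(0,\mathbf v\odot\tilde{\mathbf i},\mathbf w\odot\mathbf i)$. Then $\mathbf b$ is a virtual probe, and for every $\boldsymbol\omega$,*

$$\sum_{m\in\mathcal M}\frac{i_m}{w_m}\,DU_m(\mathbf b)[\boldsymbol\omega]=\omega_0\mathbf 1^\top\mathbf i+\sum_{n\in\mathcal N}\frac{\boldsymbol\zeta_n\mathbf i}{1+\boldsymbol\zeta_n^*\tilde{\mathbf i}}\,\tilde s_n. \tag{7}$$

For a separating placement, choose $\boldsymbol\gamma\in\mathbb C^M$ so that the numbers $\mu_n:=\boldsymbol\zeta_n^*\boldsymbol\gamma$, $n\in\mathcal N$, are distinct and nonzero. Let $\mathbf b_\theta$ be the virtual probe for $(\mathbf i,\tilde{\mathbf i})=(\boldsymbol\beta,\theta\boldsymbol\gamma)$. The right side of (7) becomes

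$$\Sigma(\theta)=\omega_0\mathbf 1^\top\boldsymbol\beta+\sum_{n\in\mathcal N}\frac{(\boldsymbol\zeta_n\boldsymbol\beta)\,\tilde s_n}{1+\theta\mu_n}. \tag{8}$$

Each bus has its own pole, whose residue is a known nonzero multiple of $\tilde s_n$. Over the common denominator, the numerator of $\Sigma$ has degree at most $N$. Its values at $N+1$ distinct small points $\theta_0,\dots,\theta_N$ therefore determine all residues linearly. This yields matrices $\mathbf B_k$, independent of $\boldsymbol\omega$, with

$$\tilde{\mathbf s}=\sum_{k=0}^N\mathbf B_k\,D\mathbf U(\mathbf b_{\theta_k})[\boldsymbol\omega]. \tag{9}$$

The appendix completes the proof of Theorem 1 by expressing the continuation from (5) to (6) through real probes. Virtual probes are never applied to the feeder.

**Remark 1.** Theorem 1 extends, under light loading, to shunts and to multiphase grids with wye-connected loads. Suppose $\mathbf Z$ is symmetric and the no-load voltage is $\sqrt{u_0}\,\mathbf h$ for a known $\mathbf h$ without zero entries. Dividing voltages by $\mathbf h$ gives (1) with entries $Z_{nk}/(h_nh_k^*)$, from which the signatures are then formed. Symmetry is used only in Lemma 2, whose proof goes through after weighting the terms of bus $n$ by $h_n/h_n^*$.

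## IV. Learning Non-Stationary Loads

Theorem 1 leads to the following scheme. Let $C_1\ge1$ be the constant in (3).

> **Algorithm 1: Randomized Probing**
>
> 1. In each slot, every inverter draws its active and reactive perturbations independently and uniformly from $[-\delta,\delta]$, and records its voltage magnitude.
> 2. Set $d=\lfloor\log T/(4\log(C_1/\delta))\rfloor$.
> 3. Return $\hat{\mathbf s}=\frac1T\sum_{t=1}^T\boldsymbol\Psi_d(\mathbf a_t)\mathbf y_t$, or zero if $d=0$.

**Theorem 2.** *Suppose the placement is separating and $\xi_{\max}<\xi_0$. For all loads and noise obeying b1) and b3), Algorithm 1 satisfies*

$$\mathbb E\|\hat{\mathbf s}-\mathbf s_{\rm av}\|\le C\,T^{-c/\log(1/\delta)}.$$

*Proof.* Let $d\ge1$. Given the past and $\mathbf x_t$, the probe $\mathbf a_t$ is uniform, so $\boldsymbol\Psi_d(\mathbf a_t)\mathbf y_t$ has conditional mean $\mathbf A_d(\mathbf x_t)$. The deviations from these means are martingale differences with second moments at most $C(C_1/\delta)^{2d}$. Their orthogonality and (3) give

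$$\mathbb E\|\hat{\mathbf s}-\mathbf s_{\rm av}\|\le C\rho^d+C(C_1/\delta)^dT^{-1/2}\le C\rho^d+CT^{-1/4}.$$

The last bound also holds for $d=0$, since $\mathcal K$ is bounded. Finally, $\rho^d\le\rho^{-1}T^{-c/\log(1/\delta)}$. ∎

The inversion formula has three further consequences, proved in the appendix. The first gives global uniqueness and a globally convergent solver for stationary loads.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\mathbf x_t$ be constant with $u_0$ known. Fix $\delta$ and a sufficiently large $d$, and compute $\hat{\mathbf s}$ as in Algorithm 1 with this $d$. Let $\Pi$ be the projection onto $\{\mathbf s:(u_0,\mathbf s)\in\mathcal K\}$. The iteration*

$$\mathbf s'\leftarrow\Pi\big(\mathbf s'+\hat{\mathbf s}-\mathbf A_d(u_0,\mathbf s')\big)$$

*converges geometrically from every start in this set, and its limit has expected error $O(T^{-1/2})$. Without noise, one fixed finite set of probes distinguishes all load vectors in this set.*

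For the other two, let $\mathbf x$ have any distribution on $\mathcal K$ that does not depend on the probe. These are identifiability statements, and no rates are claimed.

**Corollary 2.** *Under the hypotheses of Theorem 1, the distributions of $\mathbf u(\mathbf x,\mathbf a)$, given separately for each $\mathbf a\in\mathcal A_\delta$, determine $\mathbb E[s_n^k]$ for all $n\in\mathcal N$ and $k\ge1$. They thus determine the entire load distribution of every bus with a known constant power factor.*

**Corollary 3.** *Among radial feeders with all leaves probed and nonzero mean load at every bus of $\mathcal N$, the mean response $\mathbf a\mapsto\mathbb E\,\mathbf u(\mathbf x,\mathbf a)$ on $\mathcal A_\delta$ determines the topology, impedances, and mean loads, up to relabeling unprobed buses.*

## V. Successful Probing Placements

A *dead end* is a nonempty set $\mathcal B\subseteq\mathcal N\setminus\mathcal M$ with exactly one neighboring bus outside it. An unprobed leaf is the simplest example. The substation is not counted as a leaf.

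**Theorem 3.**

*i) If the feeder is radial and every leaf is probed, the placement is separating for all impedances.*

*ii) If there is no dead end, the placement is separating for almost all impedances.*

*iii) Suppose the lines incident to a dead end $\mathcal B$ share one R/X ratio. Then two distinct constant load vectors in $\mathcal K$ produce identical voltage phasors outside $\mathcal B$ for all probes in $\mathcal A_\delta$. Hence $R_T(\delta)\ge c$ for all $T$.*

Part iii) applies to every unprobed leaf, because a leaf has a single incident line. On a radial feeder, therefore, a placement that fails for varying loads already fails for constant ones. The same leaf condition appears in [4] for topology recovery under a linearized model.

**Remark 2.** In [1], injections are also metered on $\mathcal M$ and at the substation. Our positive results do not need these data. If they are available, the proof of iii) still applies to dead ends attached to a bus outside $\mathcal M\cup\{0\}$. We make no claim about the other dead ends in that model.

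## VI. Limits of Probing

The rate in Theorem 2 is slower than the $T^{-1/2}$ rate of Corollary 1. This loss is unavoidable, and so is the use of random probes.

**Theorem 4.**

*i) On any feeder, if each probe is a deterministic function of past data, the worst-case error is at least $c$ for every $T$.*

*ii) On any radial feeder with $\sigma>0$, and for all $T\ge T_0$,*

$$R_T(\delta)\ge c\,T^{-C/\log(1/\delta)}.$$

*Both claims persist if the readings in (2) also include the voltage phasors of all buses except one fixed bus of $\mathcal N$.*

Theorems 2–4 settle the radial case up to constants.

**Corollary 4.** *On every radial feeder and for every $\xi_{\max}\in(0,1/4)$, a placement is successful if and only if all leaves are probed. In that case, for $\sigma>0$, $\delta\le\delta_0$, and $T\ge T_0$,*

$$c\,T^{-C/\log(1/\delta)}\le R_T(\delta)\le C\,T^{-c/\log(1/\delta)}.$$

## VII. Conclusions

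Randomization can replace load stationarity when the goal is to learn average constant-power loads. The reason is that the AC voltage response has a linear left inverse. On radial feeders, load variation leaves the set of successful placements unchanged and only slows convergence.

These results describe what is possible in principle. The interpolation in (9) becomes ill-conditioned when signatures are close, and no numerical performance is claimed. Open problems include the dependence of the constants on feeder size, heavily loaded meshed grids with unequal R/X ratios, and voltage-dependent loads.

## Appendix

### Proof of Lemma 1

For $r\in(0,1/2]$, let $\mathcal W=\{\mathbf w:\|\mathbf w-\mathbf 1\|_\infty\le r\}$. Define $\mathbf v(\mathbf w)$ by the first equation of (4), and set

$$\mathbf F_{\boldsymbol\omega}(\mathbf w)=\mathbf 1+\mathbf Z^*(\mathbf s/\mathbf v(\mathbf w)).$$

Let $\mathcal D$ consist of those $\boldsymbol\omega$ for which, throughout $\mathcal W$, the vector $\mathbf v(\mathbf w)$ has no zero entry and $\|\mathbf F_{\boldsymbol\omega}(\mathbf w)-\mathbf 1\|_\infty<r$. This set is open because $\mathcal W$ is compact.

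The Earle–Hamilton theorem [14] states that a holomorphic map from a bounded domain of $\mathbb C^N$ into a compact subset of that domain has a unique fixed point, to which its iterates converge. Apply it on the interior of $\mathcal W$. The iterates started at $\mathbf 1$ are bounded and holomorphic in $\boldsymbol\omega$, so their limit is holomorphic by Montel's theorem. Scaling $\boldsymbol\omega$ scales $\mathbf v$ and leaves $\mathbf F_{\boldsymbol\omega}$ unchanged. This proves i).

For the segment in ii), scaling allows us to assume $u_0=1$. At the point $(1-\lambda)\boldsymbol\omega(\mathbf x)+\lambda\mathbf b_0$ with $\lambda\in[0,1]$,

$$v_n(\mathbf w)=(1-\lambda)\Big(1+\sum_k\frac{Z_{nk}s_k^*}{w_k}\Big)+\lambda\sum_{m\in\mathcal M}\frac{Z_{nm}\beta_m}{w_m}. \tag{10}$$

The first sum has modulus at most $2\xi$.

In case iii), all entries of $\mathbf Z$ lie in the closed first quadrant. On a radial feeder, $Z_{nm}$ is the impedance of the path shared by $n$ and $m$ toward the substation. With a common R/X ratio, $\mathbf Z$ is a first-quadrant phase times the nonnegative inverse of a real grounded Laplacian.

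With the choices in iii), each nonzero term of the second sum in (10) has argument of modulus at most $\pi/4+\pi/6<\pi/2$. At least one term is nonzero. Thus $\operatorname{Re}v_n$ is positive and at least $(1-\lambda)(1-2\xi)$. The second block of the segment point is $(1-\lambda)\mathbf s$, so

$$\|\mathbf F-\mathbf 1\|_\infty\le\frac{\xi}{1-2\xi}<\frac12.$$

For a general feeder, choose $\boldsymbol\beta$ with $\boldsymbol\zeta_n\boldsymbol\beta\notin(-\infty,0]$ for all $n\in\mathcal N$. Almost every vector qualifies. There is then $\kappa>0$ with $|1-\lambda+\lambda\boldsymbol\zeta_n\boldsymbol\beta|\ge2\kappa$ for all $n$ and $\lambda\in[0,1]$. By (10), $|v_n|\ge2\kappa-2\xi-Cr$. Choose $r$ with $Cr\le\kappa/2$, and set

$$\xi_0=\min\{\kappa/4,\ \kappa r,\ r(1-r)\}.$$

For $\xi<\xi_0$ we obtain $|v_n|\ge\kappa$ and $\|\mathbf F-\mathbf 1\|_\infty\le\xi/\kappa<r$. In both cases the segment lies in $\mathcal D$.

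Finally, let $(\mathbf v,\mathbf w)$ be the solution at $\boldsymbol\omega(\mathbf x)$. The pair $(u_0\mathbf w^*,\mathbf v^*/u_0)$ also solves (4), and $\|\mathbf v/u_0-\mathbf 1\|_\infty\le\xi/(1-r)<r$. Uniqueness gives $\mathbf w=\mathbf v^*/u_0$. Hence $\mathbf V=\mathbf v/\sqrt{u_0}$ is the operating solution of (1), and $v_nw_n=|V_n|^2$. ∎

### Proof of Lemma 2

The point $\mathbf b$ has the required support and is near $\mathbf b_0$. The given pair $(\mathbf v,\mathbf w)$ solves (4) at $\mathbf b$ with $\mathbf w$ near $\mathbf 1$, so it is the solution of Lemma 1.

Let dots denote derivatives at $\mathbf b$ in the direction $\boldsymbol\omega$. The first equation of (4) gives

$$\dot{\mathbf v}=\omega_0\mathbf 1+\mathbf Z\big((\tilde{\mathbf s}-\mathbf i\odot\dot{\mathbf w})/\mathbf w\big).$$

Multiply by $\mathbf i^\top$. Symmetry of $\mathbf Z$ gives $\mathbf i^\top\mathbf Z=\mathbf v^\top$, and so

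$$\sum_{m\in\mathcal M}\frac{i_m}{w_m}(w_m\dot v_m+v_m\dot w_m)=\omega_0\mathbf 1^\top\mathbf i+\sum_{n\in\mathcal N}\frac{v_n}{w_n}\tilde s_n.$$

This is (7). ∎

### Proof of Theorem 1

By Lemma 1 and compactness, there is $\eta>0$ such that $(1-\lambda)\boldsymbol\omega+\lambda\mathbf b$ stays in a fixed compact subset of $\mathcal D$ whenever $\boldsymbol\omega$, $\mathbf b$, and $\lambda$ are within $\eta$ of $\boldsymbol\omega(\mathcal K)$, $\mathbf b_0$, and $[0,1]$, respectively. Choose the virtual probes in (9) within $\eta$ of $\mathbf b_0$. All estimates below are uniform over $\boldsymbol\omega$ within $\eta/2$ of $\boldsymbol\omega(\mathcal K)$.

For $\boldsymbol\alpha=(\mathbf p,\mathbf q)\in\mathbb C^{2M}$, define

$$\mathbf f_{\boldsymbol\omega}(\boldsymbol\alpha)=\mathbf U\big(\boldsymbol\omega+(0,\mathbf p+j\mathbf q,\mathbf p-j\mathbf q)\big).$$

This function is holomorphic and uniformly bounded on a fixed polydisc $\Delta_R=\{\|\boldsymbol\alpha\|_\infty\le R\}$. For physical $\boldsymbol\omega$ and small real $\boldsymbol\alpha$, it equals $\mathbf u(\mathbf x,\mathbf a)$.

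*Truncating the continuation.* Fix one virtual probe $\mathbf b$ from (9), with complex coordinates $\boldsymbol\alpha_{\mathbf b}$. Let $\Omega\subset\mathbb C$ be the open $\eta$-neighborhood of $[0,1]$. Let $\phi$ map the unit disc conformally onto $\Omega$ with $\phi(0)=0$, and put $\nu_1=\phi^{-1}(1)$.

For any $f$ holomorphic near zero, let $G_l(f)$ be the coefficient of $\nu^l$ in

$$(1-\phi(\nu))\,f\Big(\frac{\phi(\nu)}{1-\phi(\nu)}\boldsymbol\alpha_{\mathbf b}\Big). \tag{11}$$

Define the linear functional

$$\Lambda_d(f)=\sum_{l=0}^d\Big(\nu_1^l-\frac{l\,\nu_1^{l-1}}{\phi'(\nu_1)}\Big)G_l(f),$$

which acts entrywise on vectors.

For $f=\mathbf f_{\boldsymbol\omega}$, expression (11) equals $\mathbf g\circ\phi$ by (5). This function is bounded on the unit disc, so its Taylor coefficients are bounded. The infinite version of the sum equals $\mathbf g(1)-\mathbf g'(1)$. Fix $\rho\in(|\nu_1|,1)$. By (6),

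$$\|\Lambda_d(\mathbf f_{\boldsymbol\omega})-D\mathbf U(\mathbf b)[\boldsymbol\omega]\|\le C\rho^d. \tag{12}$$

*Passing to real probes.* For $|\nu|\le c\delta$, the argument of $f$ in (11) lies in $\Delta_\delta$. For $f$ holomorphic on $\Delta_\delta$, Cauchy's estimate therefore gives

$$|\Lambda_d(f)|\le(C/\delta)^d\sup_{\Delta_\delta}|f|. \tag{13}$$

Let $\{L_h\}$ be the products of Legendre polynomials of total degree at most $2d$, scaled to be orthonormal for the uniform law on $[-\delta,\delta]^{2M}$. There are at most $C^d$ of them, and each is bounded by $C^d$ on $\Delta_\delta$. Set

$$\psi=\sum_h\Lambda_d(L_h)L_h.$$

Then $\mathbb E|\psi|^2\le(C/\delta)^{2d}$ by (13), and $\mathbb E[\psi P]=\Lambda_d(P)$ for every polynomial $P$ of degree at most $2d$.

Take $P$ to be the Taylor polynomial of $\mathbf f_{\boldsymbol\omega}$ of degree $2d$. For $\delta\le R/2$, the remainder is at most $C(\delta/R)^{2d+1}$ on $\Delta_\delta$. Applying Cauchy–Schwarz and (13) to the remainder yields

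$$\|\mathbb E[\psi\mathbf f_{\boldsymbol\omega}]-\Lambda_d(\mathbf f_{\boldsymbol\omega})\|\le(C\delta)^d\le\rho^d, \tag{14}$$

provided $\delta_0$ is small enough.

*Assembling the weights.* Let $\psi_k$ be the polynomial built for $\mathbf b_{\theta_k}$, and put $\tilde{\boldsymbol\Psi}=\sum_k\psi_k\mathbf B_k$. By (9), (12), and (14), the holomorphic map

$$\boldsymbol\omega\mapsto\mathbb E[\tilde{\boldsymbol\Psi}\mathbf f_{\boldsymbol\omega}]-\tilde{\mathbf s}$$

is bounded by $C\rho^d$ within $\eta/2$ of $\boldsymbol\omega(\mathcal K)$. Cauchy's estimate bounds its derivative on the convex set $\boldsymbol\omega(\mathcal K)$ by $C\rho^d$ as well. At physical points the response is real and $\tilde{\mathbf s}=\mathbf s^*$. Thus $\boldsymbol\Psi_d=\tilde{\boldsymbol\Psi}^*$ has all the stated properties. ∎

### Proof of Corollary 1

Choose $d$ so that the Lipschitz constant in Theorem 1 is at most $1/4$. Since $\Pi$ is nonexpansive, the iteration is a contraction. Its fixed point $\mathbf s^\sharp$ satisfies

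$$\|\mathbf s^\sharp-\mathbf s\|\le\tfrac14\|\mathbf s^\sharp-\mathbf s\|+\|\hat{\mathbf s}-\mathbf A_d(u_0,\mathbf s)\|.$$

The last term has mean $O(T^{-1/2})$, as in Theorem 2.

For the final claim, replace the expectation defining $\mathbf A_d$ by a Riemann sum. Derivatives with respect to $\mathbf s$ converge uniformly as the mesh shrinks. A fine enough sum therefore differs from the identity by a $1/2$-Lipschitz map, and so it is injective. ∎

### Proof of Corollary 2

For the virtual probe $\mathbf b_\theta$, define

$$\Gamma(\lambda)=\sum_{m\in\mathcal M}\frac{\beta_m}{1+\theta\mu_m}\cdot\frac{g_m(\lambda)-\lambda g_m(1)}{1-\lambda}.$$

The singularity at $\lambda=1$ is removable, and $\Gamma(1)=\Sigma(\theta)$ by (6)–(8). The value $\mathbf g(1)=\mathbf U(\mathbf b_\theta)$ does not depend on $\mathbf x$. Hence, by (5), for small $\lambda$ the quantity $\Gamma(\lambda)$ is a known affine function of $\mathbf f_{\boldsymbol\omega}$ evaluated at a single point.

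All moments of $\mathbf f_{\boldsymbol\omega}(\boldsymbol\alpha)$ are holomorphic in $\boldsymbol\alpha$ and known on a real cube, so they are known near zero. Thus $\mathbb E[\Gamma(\lambda)^k]$ is known near zero, and on $\Omega$ by analytic continuation. This determines the rational function $\mathbb E[\Sigma(\theta)^k]$.

Multiplying it by $(1+\theta\mu_n)^k$ and letting $\theta\to-1/\mu_n$ gives $(\boldsymbol\zeta_n\boldsymbol\beta)^k\,\mathbb E[(s_n^*)^k]$. Finally, a compactly supported distribution on a known line is determined by its moments. ∎

### Proof of Corollary 3

By Lemma 1-iii), the same $\boldsymbol\beta$ serves all radial feeders. By (5) and continuation, two feeders with equal mean responses have equal functions $\mathbb E\,\mathbf g$ for all virtual probes near $\mathbf b_0$. For $\mathbf b=(0,\mathbf 0,\mathbf i)$ we have $\mathbf g(1)=\mathbf Z_{\mathcal M,\mathcal M}\mathbf i$, so the feeders share $\mathbf Z_{\mathcal M,\mathcal M}$.

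They therefore share the virtual probes of Lemma 2 and the mean of the left side of (7). The functions $1/(1+\boldsymbol\zeta^*\tilde{\mathbf i})$ for distinct $\boldsymbol\zeta$ are linearly independent, as restriction to a generic line shows. Both placements are separating by Theorem 3-i), and all mean loads are nonzero. The feeders thus have the same signatures, carrying the same mean loads.

The shared-path formula shows that $k$ lies on the path from $0$ to $n$ exactly when $|Z_{km}|\le|Z_{nm}|$ for all $m\in\mathcal M$. Indeed, if it does not, any leaf in the subtree of $k$ violates the inequality. This recovers the tree. The entry of $\boldsymbol\zeta_n$ of largest modulus is the impedance of the path from $0$ to $n$. Differences of these values give the line impedances. ∎

### Proof of Theorem 3

i) Take distinct buses $n,k$, named so that $k$ is not in the subtree of $n$. Let $m$ be a leaf of that subtree. The $m$-th entry of $\boldsymbol\zeta_n-\boldsymbol\zeta_k$ is the impedance of a nonempty path, which is nonzero.

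ii) Take distinct buses $n,k$. There are two vertex-disjoint paths, possibly trivial, from $\{n,k\}$ to $\mathcal M\cup\{0\}$. Otherwise, by Menger's theorem, one bus meets all such paths. Removing it leaves $n$ or $k$ in a component that is a dead end.

Stop both paths at their first bus in $\mathcal M\cup\{0\}$. Give their lines conductance $L$ and all other lines conductance one. Prescribe real voltages on $\mathcal M\cup\{0\}$ that vanish at the substation and differ at the two endpoints. Their harmonic extension has the form $\mathbf Z\mathbf i$ with $\mathbf i$ supported on $\mathcal M$.

This extension minimizes dissipation. Comparison with a voltage profile that is constant along each path shows that the dissipation stays bounded as $L\to\infty$. The voltages at $n$ and $k$ thus approach the two endpoint values, so $\boldsymbol\zeta_n\ne\boldsymbol\zeta_k$ for large $L$. Hence $\boldsymbol\zeta_n-\boldsymbol\zeta_k$ is a nonzero rational function of the impedances, and it vanishes only on a null set.

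iii) Let $o$ be the outside neighbor of $\mathcal B$ and $\vartheta$ the common impedance angle. Fix $n\in\mathcal B$, take $u_0=1$, and for small $\varepsilon>0$ set

$$\mathbf s^\pm=\pm j\varepsilon e^{j\vartheta}(\mathbf e_n-\mathbf e_o),\qquad \mathbf e_0:=\mathbf 0.$$

Let $\mathbf V$ be the operating voltage for $\mathbf s^++\mathbf a$. Replace $V_k$ by $V_o(V_k/V_o)^*$ for every $k\in\mathcal B$.

On a line $(k,l)$ incident to $\mathcal B$, the power leaving $k$ is $e^{j\vartheta}V_k(V_k-V_l)^*/|z_{kl}|$. The replacement transforms it by the reflection $S\mapsto e^{2j\vartheta}S^*$. The injections on $\mathcal B$ therefore become those of $\mathbf s^-$.

Line losses are real multiples of $e^{j\vartheta}$ and do not change. By power balance, the injection at $o$ changes by $s_n^+-s_n^-$. The new voltages thus solve (1) for $\mathbf s^-+\mathbf a$. For small $\varepsilon$ and $\delta_0$ they are close to $\mathbf 1$, so they form the operating solution. ∎

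### Proof of Theorem 4

Let $n\in\mathcal N$ be a bus whose phasor is not read. Let $\mathcal C$ be its set of neighbors, and $z_m$ the impedance of line $(n,m)$. Take $u_0=1$.

For $|\tau|=1$, consider the state with $V_n=1/\tau$ and all other voltages equal to one. Its only nonzero loads are

$$s_n(\tau)=\Big(1-\frac1\tau\Big)\sum_{m\in\mathcal C}\frac1{z_m^*},\qquad s_m(\tau)=\frac{1-\tau}{z_m^*}\quad(m\in\mathcal C\setminus\{0\}). \tag{15}$$

The sum is nonzero because its terms are nonzero and lie in one quadrant. We restrict $\tau$ to a short arc $\{e^{j\vartheta}:0\le\vartheta\le\vartheta_0\}$, with $\vartheta_0\le1/4$, on which $\xi<\xi_{\max}$.

**Part i).** Fix $\tau\ne1$ on the arc. Run the deterministic rule with zero loads and no noise. In each resulting state, multiply $V_n$ by $1/\tau$, and let $\mathbf s_t'$ be the new injections minus the probe.

For small $\delta_0$, all $(1,\mathbf s'_t)$ lie in $\mathcal K$, and $\|\mathbf s'_t-\mathbf s(\tau)\|\le\|\mathbf s(\tau)\|/2$. By induction on $t$, this load sequence produces the same probes and readings as the zero sequence. The two averages differ by at least $\|\mathbf s(\tau)\|/2$.

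**Part ii).** We construct two distributions of $\tau$ with different mean loads and nearly equal data distributions. The key is that $s_n(\tau)$ has a pole at $\tau=0$, while the Taylor coefficients of the readings do not.

*Step 1: Rewriting the power flow equations.* Use the variables of (4), and write $\tilde{\mathbf a}=\mathbf p-j\mathbf q$. Replace $v_n$ by $\hat v=\tau v_n$. Introduce unknowns $u_n$ and $E_m,\tilde E_m$ for $m\in\mathcal C$ through

$$\hat vw_n=\tau u_n,\qquad v_mw_n=\tau+E_m,\qquad \hat vw_m=1+\tau\tilde E_m, \tag{16}$$

where $v_0=w_0=1$. For $k\ne n$, define

$$S_k=v_k\sum_l\frac{w_k-w_l}{z_{kl}^*},\qquad \tilde S_k=w_k\sum_l\frac{v_k-v_l}{z_{kl}},$$

with sums over the neighbors $l\ne n$ of $k$. With the loads (15), power balance at $n$ reads

$$\sum_{m\in\mathcal C}\frac{u_n-1-\tilde E_m}{z_m^*}=a_n,\qquad\sum_{m\in\mathcal C}\frac{u_n-1-E_m}{z_m}=\tilde a_n. \tag{17}$$

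At $m\in\mathcal C\setminus\{0\}$ it reads

$$\frac{v_mw_m-1-E_m}{z_m^*}+S_m=a_m,\qquad\frac{v_mw_m-1-\tilde E_m}{z_m}+\tilde S_m=\tilde a_m. \tag{18}$$

At every other bus of $\mathcal N$ it reads $S_k=a_k$ and $\tilde S_k=\tilde a_k$.

With no probe, a solution is $w_n=\tau$, $E_m=\tilde E_m=0$, and all other unknowns equal to one. Let $\boldsymbol\chi\in\mathbb C^K$ be the deviation from it. The system is square and has the form

$$\mathbf J(\tau)\boldsymbol\chi+\mathbf Q(\boldsymbol\chi,\boldsymbol\chi)=\mathbf H\boldsymbol\alpha, \tag{19}$$

where $\mathbf J$ is affine in $\tau$, and the bilinear map $\mathbf Q$ and the matrix $\mathbf H$ are constant. Put $\Delta(\tau)=\det\mathbf J(\tau)$.

At $\tau=1$, eliminating the added unknowns leaves the no-load Jacobian, whose blocks are $\mathbf Y$ and $\mathbf Y^*$. Thus $\Delta(1)\ne0$. By the implicit function theorem, after shortening the arc, $\boldsymbol\chi$ is holomorphic and uniformly bounded for $\|\boldsymbol\alpha\|_\infty\le R$, with some fixed $R>0$. For real probes it describes the operating solution.

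*Step 2: $\Delta(0)\ne0$.* Consider a kernel vector of $\mathbf J(0)$, with entries marked by dots. Equations (16) give

$$\dot w_n=0,\qquad \dot E_m=0,\qquad \dot w_m=-\dot{\hat v}\quad(m\in\mathcal C).$$

Equations (17) then give $\dot u_n=0$ and $\sum_m\dot{\tilde E}_m/z_m^*=0$.

Let $m$ be a child of $n$. The quantities $\dot S_k$ sum to zero over the subtree of $m$ and vanish there for $k\ne m$. The same holds for $\dot{\tilde S}_k$. So all of them vanish, and $\dot{\mathbf v}$ and $\dot{\mathbf w}$ are constant on that subtree. By (18),

$$\dot{\tilde E}_m=\dot v_m+\dot w_m=\dot E_m=0.$$

It follows that $\dot{\tilde E}_o=0$ for the parent $o$ of $n$ as well.

If $o$ is the substation, then $\dot v_o=\dot w_o=0$. Otherwise, $o$ is the only non-substation bus outside the subtree of $n$ where $\dot S$ or $\dot{\tilde S}$ can be nonzero. Hence $\dot v_o=Z_{oo}\dot{\tilde S}_o$ and $\dot w_o=Z_{oo}^*\dot S_o$. With $\kappa=z_o/Z_{oo}$, equations (18) become

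$$\dot v_o+(1+\kappa^*)\dot w_o=0,\qquad(1+\kappa)\dot v_o+\dot w_o=0.$$

Both $z_o$ and $Z_{oo}$ are nonzero and lie in the first quadrant. Thus $\operatorname{Re}\kappa\ge0$ and $|1+\kappa|>1$, which again forces $\dot v_o=\dot w_o=0$.

In either case, all voltage deviations outside the subtree of $n$ vanish. Also $\dot{\hat v}=-\dot w_o=0$, so $\dot w_m=\dot v_m=0$ at every child. The kernel is trivial.

*Step 3: Taylor coefficients.* Fix a real probe $\boldsymbol\alpha$, and expand the solution for $\lambda\boldsymbol\alpha$ as $\sum_{k\ge1}\lambda^k\boldsymbol\chi_k(\tau)$. By (19),

$$\boldsymbol\chi_1=\mathbf J^{-1}\mathbf H\boldsymbol\alpha,\qquad\boldsymbol\chi_k=-\mathbf J^{-1}\sum_{l=1}^{k-1}\mathbf Q(\boldsymbol\chi_l,\boldsymbol\chi_{k-l}).$$

By induction, $\Delta^{2k-1}\boldsymbol\chi_k$ is a polynomial in $\tau$ of degree at most $K(2k-1)$.

Take independent isotropic Gaussian noise of total variance $\sigma^2$. Let $\varphi(\mathbf y;\lambda,\tau)$ be the density of a reading, continued holomorphically in $\lambda$. Every noiseless reading is one of $u_n$, $v_kw_k$, $(v_k+w_k)/2$, or $(v_k-w_k)/(2j)$, with $k\neq n$. These are polynomials in $\boldsymbol\chi$ whose coefficients do not involve $\tau$.

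For $k\le d$, the coefficient of $\lambda^k$ in $\varphi$ is therefore a linear combination of products of entries of the $\boldsymbol\chi_l$ with total order $k$. It has the form

$$P(\tau)/\Delta(\tau)^{2d},\qquad\deg P\le2Kd. \tag{20}$$

These coefficients are real on the arc.

*Step 4: Two distributions.* For $d\ge1$, put $L=2Kd+1$. Define nodes and divided-difference weights by

$$\tau_i=e^{j\vartheta_0i/L},\qquad \ell_i=\prod_{l\ne i}(\tau_i-\tau_l)^{-1},\qquad i=0,\dots,L.$$

The weights annihilate polynomials of degree less than $L$, and $\sum_i\ell_i/\tau_i=(-1)^L/\prod_i\tau_i$. Since $|\tau_i-\tau_l|\ge\vartheta_0|i-l|/(2L)$,

$$\sum_i|\ell_i|\le\frac{(4L/\vartheta_0)^L}{L!}\le(4e/\vartheta_0)^L.$$

Let $\varpi$ be the complex measure with mass $\ell_i\Delta(\tau_i)^{2d}$ at $\tau_i$. Its total variation is at most $C^d$. It annihilates all functions (20), including constants. On the other hand,

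$$\Big|\int\tau^{-1}\,\mathrm d\varpi\Big|=|\Delta(0)|^{2d},$$

because $\Delta(\tau)^{2d}/\tau$ differs from $\Delta(0)^{2d}/\tau$ by a polynomial of degree less than $L$.

Either the real or the imaginary part of $\varpi$ retains at least half of this modulus. That part has total mass zero and annihilates the real coefficients of Step 3. Normalize its positive and negative parts to probability measures $\pi_+$ and $\pi_-$. By (15) and Step 2, their mean load vectors satisfy

$$\|\mathbf m_+-\mathbf m_-\|\ge c^d. \tag{21}$$

These measures do not depend on the probe.

*Step 5: Indistinguishability.* For any probe in $\mathcal A_\delta$, the function

$$\lambda\mapsto\int\varphi(\mathbf y;\lambda,\tau)\,\mathrm d(\pi_+-\pi_-)$$

is holomorphic for $|\lambda|<R/\delta$ and vanishes to order at least $d+1$ at zero. It is bounded by $Ce^{-c\|\mathbf y\|^2}$, since $\boldsymbol\chi$ is bounded. Apply the Schwarz lemma at $\lambda=1$ and integrate over $\mathbf y$. The two laws of one reading then differ by at most $C(\delta/R)^{d+1}$ in total variation.

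Draw $\tau_t$ independently from $\pi_+$ in one model and from $\pi_-$ in the other. Coupling slot by slot shows that, under any adaptive probing rule, the laws of the full records differ by at most $CT(\delta/R)^{d+1}$. Choose

$$d=\lceil2\log T/\log(1/\delta)\rceil.$$

If $\delta_0\le R^2$, the distance is at most $C\sqrt\delta$, which is at most $1/2$ for small $\delta_0$.

By the two-point inequality, every estimator has $\mathbb E\|\hat{\mathbf s}-\mathbf m_\pm\|\ge\|\mathbf m_+-\mathbf m_-\|/4$ in one of the models. In both models, $\mathbb E\|\mathbf s_{\rm av}-\mathbf m_\pm\|\le C/\sqrt T$. Together with (21), this gives

$$R_T(\delta)\ge c\,T^{-C/\log(1/\delta)}-C\,T^{-1/2}.$$

For small $\delta_0$, the first exponent is at most $1/4$ in modulus. The second term is then absorbed for $T\ge T_0$. ∎
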